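\documentclass[aps,onecolumn,notitlepage,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm,bm}

\newcommand{\E}{\mathbb E}
\newcommand{\Rbb}{\mathbb R}
\newcommand{\Tbb}{\mathbb T}
\newcommand{\Bcal}{\mathcal B}
\newcommand{\Ccal}{\mathcal C}
\newcommand{\Ical}{\mathcal I}
\newcommand{\Jcal}{\mathcal J}
\newcommand{\Mcal}{\mathcal M}
\newcommand{\Ncal}{\mathcal N}
\newcommand{\Xcal}{\mathcal X}
\newcommand{\Kb}{\mathbf K}
\newcommand{\Xb}{\mathbf X}
\newcommand{\Sigb}{\bm\Sigma}
\newcommand{\zb}{\bm\zeta}
\newcommand{\yb}{\mathbf y}
\newcommand{\eb}{\mathbf e}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\trace}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assp}{Assumption}

\begin{document}

\title{Consistent and efficient identification of low rank graphical models\\ under noise of unknown covariance}
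\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a low rank process, a few key nodes determine all other nodes through a deterministic dynamic relation, which measurement noise conceals.
Cao and Li stated a consistency theorem for this relation, given the noise-free key nodes, the noise variance, the rank and the topology.
However, we show that their estimator is inconsistent whenever the relation has an autoregressive part.
In this paper, we identify the model from the noisy measurements and a degree bound.
The white noise may have a completely unknown covariance matrix, and the latent spectrum is not parametrized.
Specifically, we give a rank condition which makes the model identifiable for every latent spectrum and which, for unrestricted covariances, is necessary outside an explicit exceptional case.
Under this condition, a non-iterative algorithm recovers the rank, the key nodes, the degrees and the topology, and its parameter error is $O(N^{-1/2}\log N)$ almost surely.
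For Gaussian data it attains the semiparametric Cram\'er--Rao bound.
In the setting of Cao and Li the rank condition holds automatically.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The signals in a large network are often driven by far fewer sources than there are nodes. A stationary process $y(t)$ of dimension $p=m+l$ then has a spectral density of rank $l<p$. Its entries split into $l$ key nodes $y_l(t)$ and $m$ remaining nodes $y_m(t)=H(z)y_l(t)$. The modeling and identification of the relation $H(z)$ from exact data are studied in \cite{CLP,CPL}.

Sensors deliver only $\zeta(t)=y(t)+e(t)$, whose spectrum has full rank. Cao and Li \cite{CL} call this a low rank graphical model, and treat it for $m>l$ and Gaussian white noise of known covariance $\sigma^2I$. Their main result \cite[Theorem 5]{CL} asserts the consistency of a likelihood-type estimate of $H(z)$. It takes the true samples of $y_l(t)$ as data, although these are not observed. The rank and the topology are supposed known, and their estimation is left open.

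Recovering $H(z)$ from $\zeta(t)$ is an errors-in-variables problem, on which there is a large literature \cite{Sod}. The Koopmans--Levin method \cite{Levin} and global total least squares \cite{HS} recover the true system when the noise covariance is known up to a scalar. Unknown diagonal covariances and unknown structure are handled by the multivariable Frisch scheme \cite{DG} and by the recent iterative method of Das and Narasimhan \cite{DN}, which also dispenses with the input--output partition. Both search numerically over the noise variances, and \cite{DN} is validated by simulation. Instrumental variables tolerate correlated noise, under excitation conditions on the unobserved input \cite{CV}. Statistical efficiency is usually obtained by fitting a parametric latent spectrum in a nonconvex likelihood \cite{Sod}.

The closest results on unrestricted noise covariances come from blind channel identification. A method for one source and finite impulse response channels is given in \cite{AHLM}. For several sources, \cite{MIMO} proves an identifiability result for the channel transfer function and recovers the covariance lag at zero from the other lags. We therefore claim no priority for the fact that an unrestricted covariance can be identifiable. It is also known that, with two channels, identifiability can fail for particular latent spectra \cite{BPP}. We know of no earlier estimator that covers unrestricted covariances, unknown structure and all latent spectra at once, nor of one that is efficient in this generality.

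In this paper, we first show that \cite[Theorem 5]{CL} fails as stated. We then replace it by Theorem~\ref{thm:main}, which goes further in four respects.
\begin{enumerate}
\item Only noisy data are used. The noise covariance is unknown, and may be scalar, diagonal or unrestricted.
\item The rank, the key nodes, the degrees and the topology are recovered exactly for all large samples.
\item The parameters converge almost surely at rate $N^{-1/2}\log N$, without Gaussianity, mixing, or smoothness of the latent spectrum.
\item For Gaussian data the estimate attains the semiparametric Cram\'er--Rao bound, with no iterative optimization.
\end{enumerate}
The only structural hypothesis is a rank condition on $H(z)$. It reduces to $m>l$ for scalar covariances, and is nearly necessary for unrestricted ones.

Our estimate of the noise covariance uses the formula of Albert \cite{Albert} and Ihara and Kano \cite{IK} from static factor analysis. That formula needs two groups of measurements, with uncorrelated errors, each of which determines the signal. The main new step is to prove that the rank condition produces such groups, as generic combinations of time samples. The proof rests on the theory of noncommutative rank \cite{FR,DM}. Efficiency comes from one optimally weighted moment step \cite{Hansen} with a growing number of lags, in the spirit of \cite{GRH}.

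The paper is organized as follows. Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:problem} describes the model, examines the criterion of \cite{CL}, and studies identifiability. Section~\ref{sec:noise} gives the first stage of the algorithm, which estimates the noise covariance. Section~\ref{sec:ARMAX} gives the second stage and proves the main theorem. Section~\ref{sec:example} contains examples, and Section~\ref{sec:conclu} concludes.

\section{Notations and Preliminaries}\label{sec:notation}

For a matrix $M$, we write $M'$, $M^*$ and $M^+$ for its transpose, conjugate transpose and pseudo-inverse. We write $[M]_\tau^+$ for the pseudo-inverse taken after all singular values not exceeding $\tau$ are set to zero. The forward shift is $z$, and $y_{(j)}$ is the $j$-th entry of $y$.

{\bf For vector spaces.} If $\Mcal$ is a space of linear maps and $X$ a subspace, $\Mcal X$ is the span of all $Mx$ with $M\in\Mcal$, $x\in X$. For an algebra $\Ccal$ of $p\times p$ matrices, $\Ccal^{a\times n}$ is the space of $a\times n$ block matrices with blocks in $\Ccal$. A real subspace is identified with its complexification when it is compared with a complex one.

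{\bf For measurement sequences.} The sample size is $N$, and
\[
r_N:=N^{-1/2}\log N,\qquad \tau_N:=N^{-1/4}.
\]

{\bf For function spaces.} The unit circle is $\Tbb$, and $\int f$ means $\int_{-\pi}^{\pi}f(e^{i\theta})\,{\rm d}\theta/2\pi$. Covariance lags are $R_j=\E[y(t+j)y(t)']=\int e^{ij\theta}\Phi_y$. All functions on $\Tbb$ have real Fourier coefficients, so $\langle X,Y\rangle:=\int\trace(XY^*)$ is real and symmetric. The normal rank of a rational matrix is its rank at generic $z$, that is, at all but finitely many $z$.

\section{Problem description}\label{sec:problem}

\subsection{Low rank graphical model with unknown noise}

We observe $\zeta(t)=y(t)+e(t)\in\Rbb^p$ for $t=1,\dots,N$, where $p=m+l$ and $m,l\ge1$.

\begin{assp}\label{assp}
\begin{enumerate}
\item[(a)] The process $y$ is zero-mean and wide-sense stationary with spectral density $\Phi_y$. For each $j$, $N^{-1}\sum_{t=1}^Ny(t+j)y(t)'\to R_j$ almost surely (a.s.).
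\item[(b)] After a permutation of the entries, $y=[y_m',y_l']'$ and
\[
\Phi_y=W\Phi_{y_l}W^*,\qquad W=\begin{bmatrix}H\\ I_l\end{bmatrix},
\]
where $H$ is real rational and $\Phi_{y_l}\succ0$ almost everywhere.
\item[(c)] The noise $e$ is i.i.d.\ and independent of $y$, with zero mean, finite fourth moments and covariance $\Sigma\succ0$.
\end{enumerate}
\end{assp}

Thus $\zeta$ has spectral density $\Phi=\Phi_y+\Sigma$. Neither causality nor stability of $H$ is required.

Several sets of key nodes may be possible, so we fix one. Scan the nodes from last to first in their original order, and keep a node if its row of $W$ is not a rational combination of the rows already kept. When the last $l$ nodes form a full rank process, as in \cite{CL}, exactly these are kept.

As in \cite{CL}, write the $j$-th row of $H$ as $A_{(j)}^{-1}B_{(j)}$. Here $A_{(j)}$ is a scalar polynomial and $B_{(j)}$ a polynomial row in $z^{-1}$, with no common factor. The nonzero coefficient of $A_{(j)}$ of lowest lag is normalized to one. Let $A=\diag(A_{(j)})$, let $B$ have rows $B_{(j)}$, and put
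\begin{equation}\label{eq:K}
K(z):=[A,\ -B]=\sum_{k=0}^{\nu}K_kz^{-k},\qquad V(z):=\ker K(z),
\end{equation}
where $\nu$ is a known upper bound on the degrees. Since $KW=0$, we have $K(z)y(t)=0$ a.s., and $V(z)$ is the range of $W(z)$ for generic $z$.

Call a polynomial row $\kappa$ in $z^{-1}$ a \emph{relation} if $\kappa W=0$. No nonzero relation involves only key nodes. By coprimeness, the relations involving only the key nodes and one other node $j$ are the polynomial multiples of the corresponding row $K_{(j)}$ of $K$.

The covariance $\Sigma$ is known only to belong to one of three linear spaces $\Ncal$. Each comes with an algebra $\Ccal$ that commutes with it. The $\Ccal$-invariant subspaces of $\Rbb^p$ are called \emph{admissible}.
\begin{center}
\begin{tabular}{l|l|l|l}
Noise class & $\Ncal$ & $\Ccal$ & Admissible subspaces\\ \hline
scalar & multiples of $I$ & all matrices & $\{0\}$ and $\Rbb^p$\\
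diagonal & diagonal matrices & diagonal matrices & coordinate subspaces\\
unrestricted & symmetric matrices & multiples of $I$ & all subspaces
\end{tabular}
\end{center}
In each case, the range of any element of $\Ncal$ is admissible.

The \emph{structure} of the model consists of $l$, the key nodes, and the positions of the nonzero coefficients of $K$. It determines the degrees and the topology, that is, the zero entries of $H$. The \emph{parameter} $\vartheta$ lists the nonzero coefficients of $K$ other than the normalized ones, and the coordinates of $\Sigma$ in $\Ncal$. Its true value is $\vartheta_0$. The problem is to estimate the structure and $\vartheta_0$.

\subsection{The criterion of Cao and Li}

Let $\Sigma=\sigma^2I$ be known, $A=\sum_kA_kz^{-k}$ with $A_0=I$, and let $\Theta$ collect the free coefficients of the diagonal $A$ and of $B$. The estimate in \cite[Theorem 5]{CL} minimizes
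\begin{equation}\label{eq:JN}
J_N(\Theta)=\log\det\Lambda+\frac1N\sum_{t=1}^Nx(t)'\Lambda^{-1}x(t),\qquad
x=A\zeta_m-By_l,\quad \Lambda=\sigma^2\sum_kA_kA_k'.
\end{equation}
This criterion treats the moving average $Ae_m$ as serially independent, which has the following consequence.

\begin{prop}\label{prop:incons}
If the true $A$ is not the identity, there is a neighborhood of the true value $\Theta_0$ which a.s.\ contains no stationary point of $J_N$ for all large $N$.
\end{prop}

\begin{proof}
Write $x=Ae_m+(Ay_m-By_l)$. The bracket is linear in $\Theta-\Theta_0$. By Assumption~\ref{assp} and Lemma~\ref{lem:lln} in the Appendix, $N^{-1}\sum_tx(t)x(t)'$ converges a.s., coefficientwise as a polynomial in $\Theta$, to $\Lambda+Q(\Theta-\Theta_0)$ with $Q$ homogeneous of degree two. Hence $J_N$ converges, locally uniformly together with its gradient, to
\[
\log\det\Lambda+m+\trace\big(\Lambda^{-1}Q(\Theta-\Theta_0)\big).
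\]
At $\Theta_0$ its derivative with respect to $[A_k]_{jj}$ is $2[A_k]_{jj}/\sum_s[A_s]_{jj}^2$. This is nonzero for some $j$ and some $k\ge1$.
\end{proof}

A different estimator is therefore needed, even when $y_l$ is observed.

\subsection{Identifiability}

For a subspace $U\subseteq\Rbb^p$ with basis matrix $Z$, let $\rho(U)$ be the normal rank of $K(z)Z$. Then $\dim(U\cap V(z))=\dim U-\rho(U)$ for generic $z$. Our {\bf rank condition} is
\begin{equation}\label{eq:R}
2\rho(U)>\dim U\quad\text{for every admissible }U\neq\{0\}.\tag{R}
\end{equation}
For the scalar class, \eqref{eq:R} is just $m>l$, the standing assumption of \cite{CL}. For the diagonal class it is a dynamic counterpart of the row deletion condition of Anderson and Rubin \cite{AR}. It never involves the latent spectrum.

\begin{thm}[Identifiability]\label{thm:ident}
\begin{enumerate}
\item[(i)] Suppose \eqref{eq:R} holds. If $\Phi_y+\Sigma=\Phi^\circ+\Sigma^\circ$, with $\Sigma^\circ\in\Ncal$ and $\rank\Phi^\circ\le l$ almost everywhere, then $\Sigma^\circ=\Sigma$ and $\Phi^\circ=\Phi_y$.
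\item[(ii)] In the unrestricted class, suppose \eqref{eq:R} fails at $U$. Suppose also that either $U\cap V(z)\ne U\cap V(1/z)$ for generic $z$, or else $V(z)\subseteq U$ for generic $z$ and $H$ has no pole on $\Tbb$. Then there are a rational $\Phi_{y_l}$ and $\Sigma,\Sigma^\circ\succ0$ such that $\Phi_y+\Sigma=\Phi^\circ+\Sigma^\circ$. Here $\Phi^\circ$ is a rational spectral density of rank at most $l$ whose range differs from that of $\Phi_y$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Suppose $\Sigma-\Sigma^\circ$ has range $U$ of dimension $k>0$, and write it as $Z\Delta Z'$ with $\Delta$ invertible. Then
$\Phi^\circ=[W,Z]\diag(\Phi_{y_l},\Delta)[W,Z]^*$.
Almost everywhere, the middle factor is invertible of size $l+k$, and $[W,Z]$ has rank $l+\rho(U)$. Sylvester's inequality gives $\rank\Phi^\circ\ge l+2\rho(U)-k>l$, a contradiction.

(ii) Put $k=\dim U$ and $d=k-\rho(U)$, so that $k-d\le d$. We first find a real rational $k\times d$ matrix $W_1$ without poles on $\Tbb$, and a real $d\times k$ matrix $P$, such that $ZW_1$ spans $U\cap V$ generically and $PW_1$ is invertible on $\Tbb$. Under the second alternative, define $W_1$ by $ZW_1=W$ and take $P=[0,I_l]Z$.

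Under the first alternative, the Smith form gives a real polynomial basis $W_1$ of $\ker KZ$ with full column rank on $\Tbb$. For $z\in\Tbb$, the polynomial $f_z(P)=\det(PW_1(z))$ is irreducible over $\mathbb C$, being a generic determinant in suitable linear coordinates. By the Cauchy--Binet formula it determines the range of $W_1(z)$. Since $\overline{W_1(z)}=W_1(1/z)$, the polynomials $f_z$ and $\bar f_z$ are coprime for all but finitely many $z\in\Tbb$. For these $z$ the real zeros of $f_z$ have codimension at least two, and for the others at least one. So the semialgebraic set $\{(z,P):z\in\Tbb,\ f_z(P)=0\}$ has dimension less than $dk$, and its projection misses some $P$.

Change the basis $Z$ so that $P=[0,I_d]$. Then $U\cap V$ is spanned by $Z[F',I]'$, with $F$ rational and bounded on $\Tbb$. Rescaling the first $k-d$ columns of $Z$ gives $\sup_\Tbb\|F\|<1$. Comparing blocks shows that
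\begin{equation}\label{eq:swap}
\begin{bmatrix}F\\ I\end{bmatrix}(I-F^*F)^{-1}\begin{bmatrix}F\\ I\end{bmatrix}^*+\Delta
=\begin{bmatrix}I\\ F^*\end{bmatrix}(I-FF^*)^{-1}\begin{bmatrix}I\\ F^*\end{bmatrix}^*,
\qquad \Delta:=\diag(I_{k-d},-I_d).
\end{equation}
Write this as $S_1+\Delta=S_2$. Choose $l-d$ real polynomial columns $W_2$ completing $Z[F',I]'$ to a basis of $V$, and set
\[
\Phi_y=ZS_1Z'+W_2W_2^*,\quad \Phi^\circ=ZS_2Z'+W_2W_2^*,\quad \Sigma=cI,\quad\Sigma^\circ=cI-Z\Delta Z',
\]
with $c$ large. Then $\Phi_y$ has range $V$, so it has the form required in Assumption~\ref{assp}(b). Also $\rank\Phi^\circ\le(k-d)+(l-d)\le l$. If $k=d$, this rank is below $l$. If $k>d$, then $K\Phi^\circ=KZ\Delta Z'\neq0$. In both cases the range of $\Phi^\circ$ is not $V$.
\end{proof}

The two Gaussian models in (ii) have the same law, so no estimator is consistent for both. Taking $U=\Rbb^p$ shows that this happens for every $H$ without poles on $\Tbb$ when $m\le l$. The only failures of \eqref{eq:R} that (ii) may leave undecided are those where every violating $U$ satisfies $U\cap V(z)=U\cap V(1/z)$.

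The following test avoids a search over subspaces.

\begin{prop}\label{prop:test}
Let $H$ be proper. If $[u,\ H(z)-H(\infty)]$ has normal rank $l+1$ for every nonzero $u\in\Rbb^m$, then \eqref{eq:R} holds for all three classes. For $m>l$, this is the case for almost all $(A,B)$ with $A_0=I$ and prescribed degrees $\deg A\ge0$, $\deg B\ge2$.
\end{prop}

\begin{proof}
The matrix $H(z)-H(\infty)$ has full column normal rank. So for generic $(z,z_1)$ the matrix $H(z)-H(z_1)$ is injective, which means $V(z)\cap V(z_1)=\{0\}$. If $U$ violates \eqref{eq:R}, counting dimensions gives $U\subseteq V(z)+V(z_1)$. For $[u',w']'\in U$, the matrix
\[
[\,u-H(z_1)w,\ H(z)-H(z_1)\,]
\]
then has rank at most $l$. If its first column is not identically zero, multiply that column by the power of $z_1$ which gives it a finite nonzero limit at infinity. Letting $z_1\to\infty$ contradicts the hypothesis. Hence $u\equiv H(z_1)w$, so $(H-H(\infty))w\equiv0$. This forces $w=0$ and $u=0$, and $U=\{0\}$, a contradiction.

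After multiplication by $\det A$, the maximal minors of $[u,H-H(\infty)]$ have coefficients linear in $u$ and polynomial in $(A,B)$. The hypothesis says that this linear map of $u$ is injective. It thus holds almost everywhere if it holds once. Take $A=I$, $[H]_{jj}=z^{-1}$ and $[H]_{j+1,j}=z^{-2}$ for $j\le l$, and all other entries zero. A constant $u$ in the range of $H(z)$ satisfies $u_j=0$ for $j>l+1$ and $\sum_{j\le l+1}u_j(-z)^{j}\equiv0$. Hence $u=0$.
\end{proof}

\section{Identification of the noise covariance}\label{sec:noise}

Theorem~\ref{thm:ident} gives no procedure for finding $\Sigma$. We now show that \eqref{eq:R} yields a closed formula involving a fixed number of covariance lags.

\subsection{Splitting a time window}

Let $n_0=2a_0+1$ be the least odd integer with $n_0\ge(\nu+1)(p+1)$, and put
\begin{equation}\label{eq:window}
b=a_0p,\qquad a=a_0b,\qquad n=n_0b\ \ge\ 2a+1 .
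\end{equation}
The windows $Y(t)=[y(t)',\dots,y(t-n+1)']'$ lie a.s.\ in
\[
\Bcal_n:=\Big\{(v_0,\dots,v_{n-1})\in(\Rbb^p)^n:\ \sum_{k=0}^\nu K_kv_{s+k}=0\ \text{ for }0\le s<n-\nu\Big\}.
\]
Split the block rows of an invertible $G\in\Ccal^{n\times n}$ into groups $G_0,G_1,G_2$ of sizes $1$, $a$ and $n-a-1$. Split $G^{-1}=[F_0,F_1,F_2]$ conformably.

\begin{lem}[Splitting]\label{lem:split}
Under \eqref{eq:R}, for Lebesgue almost every $G\in\Ccal^{n\times n}$, both $G_1$ and $F_2'$ are injective on $\Bcal_n$.
\end{lem}

\begin{proof}
Let $U$ be admissible, of dimension $k\geq1$, with basis $Z$. Choose $\rho(U)$ rows of $KZ$ that are independent over the rational functions. Their multiples by $z^{-s}$, $0\le s<n_0-\nu$, are independent over $\Rbb$. They impose independent linear equations on $U^{n_0}$, all of which hold on $\Bcal_{n_0}\cap U^{n_0}$. By \eqref{eq:R}, $\rho(U)\ge(k+1)/2\ge k(p+1)/(2p)$. Therefore
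\begin{equation}\label{eq:count}
\dim(\Bcal_{n_0}\cap U^{n_0})\le k\Big(n_0-(n_0-\nu)\frac{p+1}{2p}\Big)\le a_0k,
\end{equation}
where the last inequality is equivalent to $n_0\ge\nu(p+1)+p$.

Let $\Mcal$ be the space of maps $\Bcal_{n_0}\to\Rbb^{a_0p}$ obtained by restricting the elements of $\Ccal^{a_0\times n_0}$. Given a subspace $X\subseteq\Bcal_{n_0}$, let $U$ be the span of all $Cv_s$ with $C\in\Ccal$, $v\in X$ and $0\le s<n_0$. Then $U$ is admissible and $X\subseteq U^{n_0}$. Matrices with a single nonzero block show that $\Mcal X=U^{a_0}$. Thus \eqref{eq:count} gives $\dim\Mcal X\ge\dim X$.

By Lemma~\ref{lem:blowup} in the Appendix, some $b\times b$ block matrix with blocks in $\Mcal$ is injective on $(\Bcal_{n_0})^b$. It is the restriction of an element of $\Ccal^{a\times n}$, and $\Bcal_n\subseteq(\Bcal_{n_0})^b$. So one element of $\Ccal^{a\times n}$ is injective on $\Bcal_n$. Since injectivity is the nonvanishing of some minor, almost every element is.

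It follows that $G_1$ and $G_2$ are injective on $\Bcal_n$ for almost every $G$. The algebra $\Ccal^{n\times n}$ is closed under transposition, so $G\mapsto(G^{-1})'$ is a diffeomorphism of its invertible elements. It preserves null sets and replaces $G_2$ by $F_2'$.
\end{proof}

\subsection{Estimation of the covariance}

Draw $G\in\Ccal^{n\times n}$ once, independently of the data, from any distribution with a density. Define
\begin{equation}\label{eq:That}
\hat T=\frac1N\sum_{t=n}^N\zeta^{n}(t)\zeta^{n}(t)',\qquad \zeta^{n}(t)=[\zeta(t)',\dots,\zeta(t-n+1)']',\qquad \hat M_{jk}=G_j\hat TF_k .
\end{equation}
Let $\tilde\Sigma$ be the orthogonal projection onto $\Ncal$ of
\begin{equation}\label{eq:Sigtilde}
\hat M_{00}-\hat M_{02}\,[\hat M_{12}]^+_{\tau_N}\,\hat M_{10}.
\end{equation}
From now on $G$ is fixed and satisfies the conclusion of Lemma~\ref{lem:split}.

\begin{thm}\label{thm:noise}
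Under Assumption~\ref{assp} and \eqref{eq:R}, $\tilde\Sigma-\Sigma=o(r_N)$ a.s.
\end{thm}

\begin{proof}
Let $T_N=N^{-1}\sum_{t=n}^NY(t)Y(t)'$ and $T=\E[Y(t)Y(t)']$. Lemma~\ref{lem:lln} gives
\begin{equation}\label{eq:Tapprox}
\hat T=T_N+I\otimes\Sigma+o(r_N).
\end{equation}
Since $G$ commutes with $I\otimes\Sigma$, we have $G(I\otimes\Sigma)G^{-1}=I\otimes\Sigma$. With $M_{jk}=G_jT_NF_k$, it follows that $\hat M_{00}=M_{00}+\Sigma+o(r_N)$, and $\hat M_{jk}=M_{jk}+o(r_N)$ for $j\neq k$.

Let $Q$ be an orthonormal basis of the range of $T$. This range lies in $\Bcal_n$ and a.s.\ contains every $Y(t)$. So $T_N=QS_NQ'$ with $S_N\to Q'TQ\succ0$. By Lemma~\ref{lem:split}, $G_1Q$ has full column rank and $Q'F_2$ has full row rank. For large $N$, therefore, $M_{12}^+=(Q'F_2)^+S_N^{-1}(G_1Q)^+$ is bounded, and
\begin{equation}\label{eq:exact}
M_{02}M_{12}^+M_{10}=G_0QS_NQ'F_0=M_{00}.
\end{equation}
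As $r_N/\tau_N\to0$ and $\tau_N\to0$, Weyl's inequality shows that the truncation of $\hat M_{12}$ eventually has the rank of $M_{12}$. It is within $o(r_N)$ of $M_{12}$, and its pseudo-inverse is bounded. Lemma~\ref{lem:wedin} gives $[\hat M_{12}]^+_{\tau_N}=M_{12}^++o(r_N)$. Substituting in \eqref{eq:Sigtilde} and using \eqref{eq:exact} proves the claim.
\end{proof}

Identity \eqref{eq:exact} is exact for the sample matrix $T_N$. This is why the speed at which $T_N$ approaches $T$ does not affect the rate.

\section{Low rank graphical ARMAX estimation}\label{sec:ARMAX}

The measurements obey the ARMAX-type equation $A\zeta_m=B\zeta_l+Ke$. We first determine its structure and a preliminary parameter estimate, and then refine the estimate in one step.

\subsection{Estimation of the structure}\label{subsec:structure}

Let $\hat S=\hat T-I\otimes\tilde\Sigma$, with rows and columns indexed by pairs (node, lag). Declare a nonempty set $\Jcal$ of pairs \emph{dependent} if $\lambda_{\min}(\hat S_{\Jcal\Jcal})\le\tau_N$. All other sets are declared independent.

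Start with no key nodes. For $j=p,\dots,1$, let $\Jcal_q$ consist of the lags $0,\dots,q$ of node $j$ and of the key nodes found so far.
\begin{itemize}
\item If $\Jcal_\nu$ is independent, add $j$ to the key nodes.
\item Otherwise take the least $q$ for which $\Jcal_q$ is dependent. The estimated support of $K_{(j)}$ is the set of pairs whose removal makes $\Jcal_q$ independent. Let $s$ be the pair of lowest lag in this support that belongs to node $j$, and let $\mathcal S$ be the rest of the support. Assign the coefficient $1$ to $s$, and the coefficients $-\hat S_{\mathcal S\mathcal S}^{-1}\hat S_{\mathcal Ss}$ to $\mathcal S$.
\end{itemize}
These coefficients and $\tilde\Sigma$ form the preliminary estimate $\tilde\vartheta$. If a step is undefined, the output is arbitrary.

\begin{prop}\label{prop:structure}
Under Assumption~\ref{assp} and \eqref{eq:R}, a.s.\ the estimated structure is correct for all large $N$, and $\tilde\vartheta-\vartheta_0=o(r_N)$.
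\end{prop}

\begin{proof}
By \eqref{eq:Tapprox} and Theorem~\ref{thm:noise}, $\hat S=T_N+o(r_N)$. The variance of $\kappa(z)y(t)$ is $\int\kappa W\Phi_{y_l}W^*\kappa^*$. So $T_{\Jcal\Jcal}$ is singular exactly when $\Jcal$ supports a nonzero relation. In that case $(T_N)_{\Jcal\Jcal}$ is also singular, and $\lambda_{\min}(\hat S_{\Jcal\Jcal})=o(r_N)$. Otherwise this eigenvalue has a positive limit. There are finitely many sets $\Jcal$, so eventually all declarations are correct.

Now argue by induction along the scan. If $j$ is a key node, $\Jcal_\nu$ supports no nonzero relation. If it is not, $K_{(j)}$ involves only $j$ and the key nodes already found, and the relations on these nodes are its polynomial multiples. The least $q$ is therefore $\deg K_{(j)}\le\nu$, and the relations supported on $\Jcal_q$ are the constant multiples of $K_{(j)}$. Removing a pair destroys them exactly when the pair lies in the support of $K_{(j)}$.

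Finally $T_{\mathcal S\mathcal S}\succ0$, and the true coefficients on $\mathcal S$ equal $-(T_N)_{\mathcal S\mathcal S}^{-1}(T_N)_{\mathcal Ss}$ for all large $N$. The rate follows from $\hat S=T_N+o(r_N)$.
\end{proof}

\subsection{Weighted moment estimation}\label{subsec:moment}

Let $L=\nu+\lceil\log N\rceil$. Let $\Xcal_L$ be the Euclidean space of filters $X=\sum_{|k|\le L}X_kz^{-k}$, $X_k\in\Rbb^{m\times p}$, with inner product $\langle\cdot,\cdot\rangle$. Stack the $N$ samples of $\zeta,y,e$ into $\zb,\yb,\eb$. Let $\Xb$ be the matrix mapping $\zb$ to $(X(z)\zeta(t))_{L<t\le N-L}$. Define $\Kb$ in the same way, and put $\Sigb=I_N\otimes\Sigma$.

With $K$ and $\Sigma$ evaluated at $\vartheta$, define a vector $g(\vartheta)\in\Xcal_L$ and a symmetric operator $\Omega(\vartheta)$ on $\Xcal_L$ by
\begin{subequations}\label{eq:gOmega}
\begin{align}
N\langle X,g(\vartheta)\rangle&=\zb'\Xb'\Kb\zb-\trace(\Kb\Sigb\Xb'),\\
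N\langle X,\Omega(\vartheta)X\rangle&=\zb'\Xb'\Kb\Sigb\Kb'\Xb\zb+\trace\big[(\Kb\Sigb\Xb')^2\big].
\end{align}
\end{subequations}
The vector $g$ collects the correlations of the residual $K\zeta$ with nearby measurements, corrected for the noise. The operator $\Omega$ estimates the covariance of $\sqrt Ng$. Put $D=\partial g/\partial\vartheta$ and $P=(\Omega+L^{-1}I)^{-1}$. The final estimate is
\begin{equation}\label{eq:onestep}
\hat\vartheta=\tilde\vartheta-(D'PD)^{-1}D'Pg\,\big|_{\vartheta=\tilde\vartheta}.
\end{equation}
As a safeguard, we keep $\hat\vartheta=\tilde\vartheta$ if an inverse does not exist or the correction has norm greater than $r_N$.

\medskip
\noindent{\bf Algorithm 1.} The inputs are $\zeta(1),\dots,\zeta(N)$, the bound $\nu$ and the noise class.
\begin{enumerate}
\item Draw $G$, and compute $\tilde\Sigma$ from \eqref{eq:window}, \eqref{eq:That} and \eqref{eq:Sigtilde}.
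\item Compute the structure and $\tilde\vartheta$ as in Subsection~\ref{subsec:structure}.
\item Compute $\hat\vartheta$ from \eqref{eq:onestep}.
\end{enumerate}
Every matrix that is factorized or inverted has size polynomial in $p$, $\nu$ and $\log N$.

\subsection{Convergence analysis}

We first compute the accuracy to be aimed at. Suppose $H$ has no pole on $\Tbb$, so that $A$ is invertible there. For a parameter direction $h$, let $\dot K,\dot W,\dot\Sigma$ be the derivatives along $h$ at $\vartheta_0$. Put
\[
\Gamma=K\Sigma K^*\succ0,\qquad \Pi=K^*\Gamma^{-1}K,\qquad \Psi_h=\dot K\Phi_y-K\dot\Sigma,\qquad
X_h=\Gamma^{-1}\Psi_h\big(\Phi^{-1}-\tfrac12\Pi\big).
\]
The function $X_h$ is bounded, because $\Phi^{-1}\preceq\Sigma^{-1}$ and $\Phi_y(\Phi^{-1}-\frac12\Pi)=I-\Sigma\Phi^{-1}$. Hence a finite symmetric matrix $\Ical$ is defined by
\begin{equation}\label{eq:I}
h'\Ical h=\langle X_h,\Psi_h\rangle=\int\trace\Big[\Gamma^{-1}\Psi_h\big(\Phi^{-1}-\tfrac12\Pi\big)\Psi_h^*\Big].
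\end{equation}

\begin{prop}[Cram\'er--Rao bound]\label{prop:CRB}
Suppose \eqref{eq:R} holds and $H$ has no pole on $\Tbb$. Then $\Ical\succ0$. If also $\Phi_{y_l}$ is continuous and positive definite, then
\begin{equation}\label{eq:whittle}
h'\Ical h=\min_{\dot S}\ \frac12\int\trace\big[(\Phi^{-1}\dot\Phi)^2\big],\qquad
\dot\Phi=\dot W\Phi_{y_l}W^*+W\Phi_{y_l}\dot W^*+W\dot SW^*+\dot\Sigma .
\end{equation}
The minimum is over continuous Hermitian $\dot S$, and is attained by a function linear in $h$.
\end{prop}

\begin{proof}
Since $K\Phi=K\Sigma$, the matrix $\Phi^{1/2}\Pi\Phi^{1/2}$ is an orthogonal projection. Hence $\Xi:=\Phi^{-1}-\Pi\succeq0$ and $\Phi^{-1}-\frac12\Pi\succ0$. So $\Ical\succeq0$, and $h'\Ical h=0$ implies $\Psi_h=0$ and $K\dot\Sigma K^*=-\Psi_hK^*=0$.

If $\dot\Sigma$ had range $U\neq\{0\}$, Sylvester's inequality would give $\rank K\dot\Sigma K^*\ge2\rho(U)-\dim U>0$ almost everywhere. Thus $\dot\Sigma=0$ and $\dot KW=0$. Each row of $\dot K$ is then a constant multiple of the same row of $K$. The multiple is zero, because the normalized coefficient does not vary. So $h=0$.

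For \eqref{eq:whittle}, differentiating $KW=0$ gives $K\dot\Phi=-\Psi_h$. Expanding $\Phi^{-1}=\Pi+\Xi$ then yields
\[
\tfrac12\trace\big[(\Phi^{-1}\dot\Phi)^2\big]=\trace\Big[\Gamma^{-1}\Psi_h\big(\Phi^{-1}-\tfrac12\Pi\big)\Psi_h^*\Big]+\tfrac12\trace\big[(\Xi\dot\Phi)^2\big].
\]
The last term is nonnegative. As $K\Sigma\Xi=0$, the range of $\Xi$ lies in that of $\Sigma^{-1}W$. The last term therefore vanishes if $W^*\Sigma^{-1}\dot\Phi\Sigma^{-1}W=0$. Since $W^*\Sigma^{-1}W$ is invertible, this equation has a unique solution $\dot S$, which is continuous, Hermitian and linear in $h$.
\end{proof}

The quantity minimized in \eqref{eq:whittle} is Whittle's expression \cite{Whittle} for the Gaussian Fisher information per sample, when $(\vartheta,\Phi_{y_l})$ moves in the direction $(h,\dot S)$. Thus $\Ical^{-1}$ is the Cram\'er--Rao bound for an observer who knows the structure but not the latent spectrum. It is already the bound of one finite-dimensional submodel.

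We can now state the main result. When the estimated structure is wrong, $\hat\vartheta-\vartheta_0$ may be given any value.

\begin{thm}[Consistency and efficiency from noisy data]\label{thm:main}
Suppose Assumption~\ref{assp} and \eqref{eq:R} hold. For almost every $G$, Algorithm~1 has the following properties.
\begin{enumerate}
\item[(i)] Almost surely, the rank, the key nodes, the degrees and the topology are correct for all large $N$, and
$\hat\vartheta-\vartheta_0=O(N^{-1/2}\log N)$.
\item[(ii)] Suppose also that $e$ is Gaussian and $H$ has no pole on $\Tbb$. Then there are matrices $C_N\succeq0$, depending on the path of $y$, such that a.s.\ $C_N\preceq\Ical^{-1}+o(1)I$ and, for every vector $c$,
\[
\E\Big[e^{i\sqrt N\,c'(\hat\vartheta-\vartheta_0)}\,\Big|\,y\Big]-e^{-c'C_Nc/2}\longrightarrow0 .
\]
\item[(iii)] If, in addition, $y$ is Gaussian and $\int\|\Phi_y\|^{1+\epsilon}<\infty$ for some $\epsilon>0$, then $\sqrt N(\hat\vartheta-\vartheta_0)$ converges in distribution to the centered normal law with covariance $\Ical^{-1}$.
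\end{enumerate}
\end{thm}

\begin{proof}
Part (i) follows from Proposition~\ref{prop:structure} and the safeguard.

For (ii), fix a path of $y$ on which $Ky=0$, the limits in Assumption~\ref{assp}(a) hold, and Proposition~\ref{prop:structure} holds for almost every noise path. By Fubini's theorem almost every path qualifies. In Steps 1--4, probabilities refer to $e$ alone. The structure is correct with probability tending to one, so we may compute with the true structure. Write $\tilde O(\alpha_N)$ for a quantity that is $O_P(\alpha_NL^\gamma)$ for some constant $\gamma$.

\emph{Step 1: moments.} Put $\bar D=\E D(\vartheta_0)$ and $\bar\Omega=\E\Omega(\vartheta_0)$. Since $\Kb\yb=0$,
\begin{equation}\label{eq:g0}
N\langle X,g(\vartheta_0)\rangle=\yb'\Xb'\Kb\eb+\eb'\Xb'\Kb\eb-\E[\eb'\Xb'\Kb\eb].
\end{equation}
For Gaussian $\eb$, this has variance
\[
\yb'\Xb'\Kb\Sigb\Kb'\Xb\yb+\trace(\Xb\Sigb\Xb'\,\Kb\Sigb\Kb')+\trace\big[(\Kb\Sigb\Xb')^2\big]=N\langle X,\bar\Omega X\rangle .
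\]
So $\bar\Omega\succeq0$ is exactly the covariance of $\sqrt Ng(\vartheta_0)$. Also,
\[
N\langle X,\bar Dh\rangle=\yb'\Xb'\dot\Kb\yb-\trace(\Kb\dot\Sigb\Xb').
\]
The matrices $\Kb\Sigb\Kb'$, $\Xb\Sigb\Xb'$ and $\Kb\Sigb\Xb'$ are banded block Toeplitz, with symbols $\Gamma$, $X\Sigma X^*$ and $K\Sigma X^*$. The limits in Assumption~\ref{assp}(a) survive the removal of $O(L)$ terms at both ends, since what remains is a difference of two partial sums. Hence, for every fixed trigonometric polynomial $X$,
\begin{equation}\label{eq:limits}
\langle X,\bar Dh\rangle\to\langle X,\Psi_h\rangle,\qquad \langle X,\bar\Omega X\rangle\to\omega(X,X),
\end{equation}
where $\omega$ is the symmetric bilinear form
\[
\omega(X,Y):=\langle\Gamma X\Phi+K\Sigma X^*K\Sigma,\ Y\rangle .
\]
In particular $\omega(X,X)\ge0$. This extends to all bounded $X$ by dominated convergence, because the Fej\'er means of $X$ are uniformly bounded and converge almost everywhere.

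\emph{Step 2: information.} From $K\Phi=K\Sigma$ and $K\Phi\Pi=K$ we get
\[
\Gamma X_h\Phi=\Psi_h-\tfrac12\Psi_hK^*\Gamma^{-1}K\Sigma,\qquad K\Sigma X_h^*=\tfrac12K\Psi_h^*\Gamma^{-1}.
\]
The matrix $\Psi_hK^*=-K\dot\Sigma K^*$ is Hermitian. Therefore
\begin{equation}\label{eq:normal}
\omega(X_h,Y)=\langle\Psi_h,Y\rangle\quad\text{for all bounded }Y,
\end{equation}
and in particular $\omega(X_h,X_h)=h'\Ical h$.

Let $\bar P=(\bar\Omega+L^{-1}I)^{-1}$ and $\Ical_N=\bar D'\bar P\bar D$. Completing the square gives
\[
h'\Ical_Nh\ge2\langle X,\bar Dh\rangle-\langle X,\bar\Omega X\rangle-L^{-1}\langle X,X\rangle\qquad(X\in\Xcal_L).
\]
Take for $X$ the $k$-th Fej\'er mean of $X_h$. The right side is then a quadratic form in $h$. Let $N\to\infty$, using \eqref{eq:limits}, and then let $k\to\infty$. The form converges to $2\langle X_h,\Psi_h\rangle-\omega(X_h,X_h)=h'\Ical h$. Thus
\begin{equation}\label{eq:IN}
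\Ical_N\succeq\Ical-o(1)I,\qquad\text{and so}\qquad \Ical_N^{-1}\preceq\Ical^{-1}+o(1)I .
\end{equation}

\emph{Step 3: expansion.} Use the basis of $\Xcal_L$ given by single filter coefficients. Each of the $O(L^2)$ entries of $g$, $D$ and $\Omega$ is a polynomial in $\vartheta$ of degree at most four. Its coefficients have the form $N^{-1}\zb'M\zb+\beta$, where $M$ and $\beta$ are deterministic and uniformly bounded in operator norm and modulus. Since $\|\yb\|^2=O(N)$, these coefficients have mean $O(1)$ and variance $O(1/N)$, uniformly. By Chebyshev's inequality and $\tilde\vartheta-\vartheta_0=o(r_N)$, the three quantities
\[
g(\vartheta_0),\qquad D(\tilde\vartheta)-\bar D,\qquad \Omega(\tilde\vartheta)-\bar\Omega
\]
are $\tilde O(N^{-1/2})$, and
\[
g(\tilde\vartheta)=g(\vartheta_0)+D(\tilde\vartheta)(\tilde\vartheta-\vartheta_0)+\tilde O(N^{-1}).
\]
We have $\|\bar P\|\le L$, $\|\bar D\|=O(\sqrt L)$ and $\|\Ical_N^{-1}\|=O(1)$. So the inverses in \eqref{eq:onestep} exist with probability tending to one, and differ from $\bar P$ and $\Ical_N^{-1}$ by $\tilde O(N^{-1/2})$. Before the safeguard is applied, we obtain
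\begin{equation}\label{eq:expand}
\sqrt N(\hat\vartheta-\vartheta_0)=-\Ical_N^{-1}\bar D'\bar P\,\sqrt Ng(\vartheta_0)+\tilde O(N^{-1/2}).
\end{equation}
The leading term has mean zero and covariance
\[
C_N:=\Ical_N^{-1}\bar D'\bar P\bar\Omega\bar P\bar D\,\Ical_N^{-1}\preceq\Ical_N^{-1}.
\]
By \eqref{eq:IN}, $C_N$ obeys the stated bound. The correction in \eqref{eq:onestep} is then $o_P(r_N)$, so the safeguard is inactive with probability tending to one.

\emph{Step 4: normality.} Put $Y_N=\bar P\bar D\,\Ical_N^{-1}c\in\Xcal_L$, which has norm $O(L^{3/2})$. The leading term of \eqref{eq:expand}, multiplied by $c'$, is $-\sqrt N\langle Y_N,g(\vartheta_0)\rangle$. By \eqref{eq:g0} and diagonalization, it equals
\[
\sum_k\big[\beta_k\eta_k+\mu_k(\eta_k^2-1)\big],
\]
with independent standard normal $\eta_k$ and $\max_k|\mu_k|=O(L^2N^{-1/2})$. Its variance $\sum_k(\beta_k^2+2\mu_k^2)=c'C_Nc$ is bounded. The logarithm of its characteristic function at $1$ is
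\[
\sum_k\Big[-\frac12\log(1-2i\mu_k)-i\mu_k-\frac{\beta_k^2}{2(1-2i\mu_k)}\Big]=-\frac12c'C_Nc+O\big(\max_k|\mu_k|\big).
\]
This proves (ii).

\emph{Step 5: Gaussian signals.} Now let $y$ be random again. We may take $\epsilon\le1$. By the Hausdorff--Young inequality, $\sum_k\|R_k\|^q<\infty$ for $q=1+1/\epsilon$. By H\"older's inequality, the sum of $\|R_k\|^2$ over any $2N$ consecutive lags is $O(N^{1-2/q})$. The Gaussian fourth moment formula then shows that every sample covariance of $y$ occurring in $\bar D$ or $\bar\Omega$ has variance $O(N^{-2/q})$, uniformly in the lag.

Each entry of $\bar D$ and $\bar\Omega$ contains a bounded number of these sample covariances. Its mean differs by $O(L/N)$ from the corresponding entry of the limiting forms in \eqref{eq:limits}. So \eqref{eq:limits} holds uniformly over the unit ball of $\Xcal_L$, with error $\tilde O(N^{-1/q})$.

By definition, $\langle Y_N,\bar Dh\rangle=c'h$ and $\langle Y_N,\bar\Omega Y_N\rangle=c'C_Nc$. Hence
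\[
\langle Y_N,\Psi_h\rangle=c'h+o_P(1),\qquad \omega(Y_N,Y_N)=c'C_Nc+o_P(1).
\]
Expand $\omega(Y_N-X_h,Y_N-X_h)\ge0$ by \eqref{eq:normal}, with $h=\Ical^{-1}c$. This gives $c'C_Nc\ge c'\Ical^{-1}c-o_P(1)$. Together with the upper bound in (ii), $c'C_Nc\to c'\Ical^{-1}c$ in probability. Taking expectations in (ii) proves (iii).
\end{proof}

The integrability condition in (iii) covers bounded spectra and stationary fractional long memory. Part (ii) shows that a non-Gaussian signal never makes the asymptotic covariance exceed the Gaussian bound. Note that all statements concern a fixed true model. As with any consistent structure selection, they are not uniform as a nonzero coefficient approaches zero.

\section{Examples}\label{sec:example}

\subsection{Example 1: the seven-node system of Cao and Li}

The system simulated in \cite[Table I]{CL} has $m=4$, $l=3$ and
\[
H(z)-H(\infty)=\begin{bmatrix}
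\frac{0.6}{z-0.9}&0&0\\[2pt]
\frac{0.3}{z-0.8}&\frac{-0.3}{z+0.8}&0\\[2pt]
0&\frac{-0.4}{z+0.6}&\frac{1.1}{z-0.7}\\[2pt]
\frac{-1.3}{z+0.8}&\frac{-0.3}{z+0.8}&\frac{-1.6}{z-0.6}
\end{bmatrix}.
\]
This matrix has normal rank three. Its left kernel is spanned by $[c_1,c_2,c_3,1]$, where
\[
c_3=\frac{16(z-0.7)}{11(z-0.6)},\qquad c_2=-1-\frac{4(z+0.8)}{3(z+0.6)}c_3,\qquad
c_1=\frac{z-0.9}{6}\Big(\frac{13}{z+0.8}-\frac{3c_2}{z-0.8}\Big).
\]
Only $c_1$ has a pole at $-0.8$. Of the others, only $c_2$ has a pole at $-0.6$, and $c_3$ is not constant. So $c_1,c_2,c_3,1$ are independent over $\Rbb$, and no nonzero constant vector lies in the range of $H-H(\infty)$.

By Proposition~\ref{prop:test}, \eqref{eq:R} holds for the unrestricted class. Theorem~\ref{thm:main} therefore applies to this system with its rank and topology unknown, and with all $28$ entries of the noise covariance unknown.

\subsection{Example 2: a single key node}

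Let $l=1$, let $H$ have no pole on $\Tbb$, and consider the unrestricted class. A subspace $U$ violates \eqref{eq:R} exactly when $V(z)\subseteq U$ for generic $z$ and $\dim U\le2$. The smallest real subspace containing these $V(z)$ is the range of $R_0$. So \eqref{eq:R} is equivalent to $\rank R_0\ge3$.

Here Theorem~\ref{thm:ident}(ii) covers every violation. If $\rank R_0\ge3$, Algorithm~1 is consistent for every latent spectrum. Otherwise there is a latent spectrum for which the model cannot be identified.

\section{Conclusion}\label{sec:conclu}

We have given a two-stage, non-iterative algorithm that identifies a low rank graphical model from noisy measurements alone. The first stage finds the noise covariance by splitting a time window. The second finds the structure and refines the parameters in one weighted step. Under a rank condition that does not involve the latent spectrum, the estimates are strongly consistent, and for Gaussian data they attain the semiparametric Cram\'er--Rao bound.

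The results are asymptotic, and no numerical study is reported. The window length $n=O((\nu+1)^2p^3)$ is a worst-case choice. Shorter windows, temporally colored noise, and the exceptional case left by Theorem~\ref{thm:ident} remain to be studied.

\appendix

\section{Some useful results}

\begin{thm}[\cite{FR,DM}]\label{thm:DM}
Let $\Mcal$ be a linear space of real $s\times s$ matrices, $s\ge2$, such that $\dim\Mcal X\ge\dim X$ for every subspace $X\subseteq\Rbb^s$. Then for every $b\ge s-1$, some $b\times b$ block matrix with blocks in $\Mcal$ is invertible.
\end{thm}

The hypothesis is equivalent to full noncommutative rank by \cite{FR}. The conclusion is then Proposition 1.12 and Theorem 1.8 of \cite{DM}, in the arXiv numbering, which hold over every infinite field. We need the following rectangular form.

\begin{lem}\label{lem:blowup}
Let $\Mcal$ be a linear space of maps from a real vector space $\Bcal$ to $\Rbb^s$, $s\ge2$, such that $\dim\Mcal X\ge\dim X$ for every subspace $X\subseteq\Bcal$. Then some $s\times s$ block matrix with blocks in $\Mcal$ is injective on $\Bcal^s$.
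\end{lem}

\begin{proof}
Taking $X=\Bcal$ shows that $k:=s-\dim\Bcal\ge0$. Consider the maps $[M,F]$ on $\Bcal\oplus\Rbb^k$, with $M\in\Mcal$ and $F\in\Rbb^{s\times k}$ arbitrary. The images of any subspace not contained in $\Bcal$ span $\Rbb^s$. So this space of square matrices satisfies the hypothesis of Theorem~\ref{thm:DM}. Apply that theorem with $b=s$, and restrict the resulting invertible map to $\Bcal^s$.
\end{proof}

\begin{lem}\label{lem:lln}
Under Assumption~\ref{assp}, for fixed $j,k$, almost surely
\[
\frac1N\sum_{t=1}^Ny(t-j)e(t-k)'=o(r_N),\qquad \frac1N\sum_{t=1}^N\big(e(t-j)e(t-k)'-\delta_{jk}\Sigma\big)=o(r_N).
\]
\end{lem}

\begin{proof}
Condition on $y$. Each entry of either summand is a martingale difference sequence $\xi_t$ with $\sum_{t\le N}\E\xi_t^2=O(N)$. Summing over dyadic blocks gives $\sum_{t\ge2}\E\xi_t^2/(t\log^2t)<\infty$. Hence $\sum_{t\ge2}\xi_t/(\sqrt t\log t)$ converges a.s., and Kronecker's lemma gives the claim.
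\end{proof}

\begin{lem}[\cite{Wedin}]\label{lem:wedin}
If $X$ and $Y$ have the same size and rank, then $\|X^+-Y^+\|\le3\|X^+\|\,\|Y^+\|\,\|X-Y\|$ in the operator norm.
\end{lem}

\end{document}
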